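\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Fully Distributed Output Feedback Consensus on Switching Rooted Digraphs with Gains Linear in the Network Size: An Interval Coupling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully distributed adaptive consensus protocols are meant for large networks, yet their convergence theorems usually say only that the gains stay finite. This paper studies how the gains grow with the number $N$ of agents. We consider identical stabilizable and detectable linear agents on a directed graph that may switch arbitrarily but contains a spanning tree at almost every time. Each agent measures its output relative to each neighbor and broadcasts two scalars per output. We construct a fully distributed protocol that achieves consensus with gains $O(N)$ and transients $O(N^2)$ for bounded initial data. For exponentially unstable agents, the order $N$ is optimal among Lipschitz coupling laws that apply no correction to an agent without neighbors and whose transients are at most $\ee^{N/2}$. In contrast, for an unstable first-order agent, node-based diffusive protocols need a gain of $(N-2)!/2$ on a fixed graph, and the standard edge-based law reaches doubly exponential gains under periodic switching. A sequential version of our protocol tracks, up to an explicit residual error, a leader that runs an observer and whose input has an unknown bound.
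\end{abstract}

\section{Introduction}

A consensus protocol makes a group of agents agree by means of local interactions \cite{olfati}. For general linear agents, the classical designs need a coupling gain above a threshold set by the Laplacian spectrum \cite{li2010}, which no single agent knows. Fully distributed protocols let the agents find sufficient gains by adaptation. Their purpose is to allow one controller to be installed in a network of any size and shape.

Finite gains are not enough for this purpose. Large gains demand bandwidth and amplify noise, so the gains must also grow moderately with the network. We ask whether existing protocols have this property, and what the best possible growth is.

\subsection{Motivations and Related Works}

Adaptive laws that assign a gain to each edge or each node were developed for undirected graphs in \cite{delellis,li2013}. Directed graphs were treated in \cite{li2015} by means of an additional state-dependent gain. Our starting point is the sequential observer design of Lv, Li, Duan, and Chen \cite{sod}. It gives fully distributed output feedback protocols for all stabilizable and detectable agents on fixed strongly connected or leader-follower graphs. That paper leaves open the case of agents that cannot measure their own outputs, and the case of an unknown bound on the leader's input.

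Later work covers relative outputs \cite{lv2018}, protocols without observer exchange \cite{lv2020}, general graphs with a spanning tree \cite{lv2022}, adaptation along a known spanning tree \cite{yue}, and bounded disturbances \cite{stoorvogel}. Unstable agents on switching graphs that are disconnected at each instant, a setting we do not treat, are studied in \cite{chen,xu}. We are not aware of a published fully distributed protocol for general linear agents whose gains obey a polynomial bound in $N$, uniformly over directed graphs with a spanning tree.

The obstacle is diffusive coupling itself. In a weighted sum, many neighbors on one side can nearly cancel one neighbor on the other, and this loss compounds along a directed path. For random walks, it is known to produce factorial ratios \cite{aksoy}.

Distributed computing offers a way around such losses. The amortized midpoint algorithm of Charron-Bost, F\"ugger, and Nowak \cite{cfn} relays minima and maxima for $N-1$ rounds and then moves each value to the midpoint. F\"ugger, Nowak, and Schwarz \cite{fns} proved that its contraction rate is essentially optimal. That algorithm concerns values without dynamics, and it needs synchronous rounds and knowledge of $N$. We take from it the idea of relaying intervals.

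\subsection{Our Contributions}

We introduce a continuous-time \emph{interval coupling}. Each agent stretches an interval toward those of its neighbors at an adaptive rate, and shrinks it at a fixed rate that depends only on the agent model. No clock, label, or bound on $N$ is used. We prove the following for graphs that contain a spanning tree at almost every time.

First, for all stabilizable and detectable agents, the resulting observer-type protocol achieves consensus from neighbor-wise relative outputs under arbitrary switching. For bounded initial data, its gains are $O(N)$ and its errors and inputs are $O(N^2)$ (Theorem~\ref{main}).

Second, for exponentially unstable agents the order $N$ cannot be improved (Theorem~\ref{lower}). This holds among Lipschitz laws that apply no correction to an agent without neighbors and keep their transients below $\ee^{N/2}$, even if they know $N$. Within this class, being fully distributed costs only a constant factor in the worst-case gain.

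Third, the existing laws are far from this order, already for an unstable first-order agent. Node-based diffusive protocols, including that of \cite{sod} for a leader without input, need factorial gains on a fixed graph (Proposition~\ref{node}). The edge-based law of \cite{li2013} reaches doubly exponential gains under periodic switching (Theorem~\ref{edge}).

Finally, two interval couplings in sequence track a leader with bounded input, using neither the followers' own outputs nor the input bound (Theorem~\ref{track}). As in \cite{sod}, the leader runs an observer. The tracking is approximate, with an explicit polynomial residual bound.

\subsection{Outline of This Paper}

Section~\ref{s2} collects preliminaries. Section~\ref{s3} presents the protocol, and Section~\ref{s4} proves the lower bounds. Section~\ref{s5} treats a leader with nonzero input. Section~\ref{s6} gives examples, and Section~\ref{s7} concludes.

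\section{Mathematical Preliminaries}\label{s2}

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm or its induced norm, and similarly for $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For $\Sigma>0$, let $\|\zeta\|_\Sigma=\|\Sigma^{1/2}\zeta\|$. The vector of ones is $\one$. Maxima and inequalities of vectors are taken componentwise.

The agents are indexed by $0,\dots,N-1$. The graph $\mathcal G(t)$ has an edge from $j$ to $i$ when $j$ belongs to the neighbor set $\mathcal N_i(t)$. It contains a directed spanning tree, or is \emph{rooted}, if some node, called a root, has a directed path to every other node. Solutions are understood in the sense of Carath\'eodory, and differential relations hold almost everywhere. We use two standard facts.

\begin{lemma}\label{maxlem}
The maximum of finitely many locally absolutely continuous functions is locally absolutely continuous. At almost every time, its derivative equals that of each function attaining the maximum.
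\end{lemma}

\begin{lemma}\label{comp}
Let $\dot W\le-aW+b(t)+c(t)$ on $[0,\infty)$, where $a>0$, $b$ is bounded, and $c\in L^1$. Then $W$ is bounded above, and $\limsup_{t\to\infty}W\le a^{-1}\limsup_{t\to\infty}b$.
\end{lemma}

Given $A\in\mathbf R^{n\times n}$, call a triple $(G,H,\Sigma)$ \emph{admissible} if $HG=I_q$, $\Sigma>0$, and, for some $\mu>0$,
\begin{equation}\label{adm}
\zeta^T\Sigma G=0,\quad \zeta^T\Sigma A\zeta\le-\mu\|\zeta\|_\Sigma^2
\quad\forall\zeta\in\ker H.
\end{equation}
For such a triple, put
\[
Z=I-GH,\quad \kappa_1=\|HAG\|_1,\quad \kappa_3=\|\Sigma^{1/2}ZAG\|,
\]
and $\kappa_4=2\max\{q\|H\|,\|\Sigma^{1/2}Z\|\}$. Choose $\kappa_2>0$ such that $q\|HA\zeta\|_\infty\le\kappa_2\|\zeta\|_\Sigma$ on $\ker H$, and define
\begin{equation}\label{ell0}
\gamma=2\kappa_2/\mu,\qquad \ell_0=8(\kappa_1+\gamma\kappa_3).
\end{equation}
None of these constants involves the network.

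It is well known \cite{li2010} that detectability of $(A,C)$ and stabilizability of $(A,B)$ are respectively equivalent to the existence of $S>0$ and $P>0$ with
\begin{align}
A^TS+SA-2C^TC&<0,\label{lmic}\\
AP+PA^T-2BB^T&<0.\label{lmib}
\end{align}

\begin{lemma}\label{triples}
Let $C$ have full row rank and $B$ full column rank, and let $S,P>0$ satisfy \eqref{lmic} and \eqref{lmib}. Put
\begin{align*}
F&=S^{-1}C^T(CS^{-1}C^T)^{-1},\\
\hat H&=(B^TP^{-1}B)^{-1}B^TP^{-1}.
\end{align*}
Then $(F,C,S)$ and $(B,\hat H,P^{-1})$ are admissible.
\end{lemma}

\begin{IEEEproof}
The identities follow by substitution. For the inequality in \eqref{adm}, restrict \eqref{lmic} to $\ker C$. Likewise, multiply \eqref{lmib} by $P^{-1}$ on both sides and restrict it to $\ker B^TP^{-1}$.
\end{IEEEproof}

\section{Adaptive Output Feedback Protocols with Linear Gains}\label{s3}

The agents have the dynamics
\begin{equation}\label{agents}
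\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,
\end{equation}
with $x_i\in\mathbf R^n$, $u_i\in\mathbf R^p$, and $y_i\in\mathbf R^m$. Throughout, $(A,B)$ is stabilizable and $(A,C)$ is detectable. After redundant inputs and outputs are deleted, $B$ and $C$ have the ranks required in Lemma~\ref{triples}.

\begin{assumption}\label{rooted}
The map $t\mapsto\mathcal G(t)$ is measurable, and $\mathcal G(t)$ is rooted for almost every $t$.
\end{assumption}

The root may change, and no dwell time is required. Our aim is consensus, meaning $x_i-x_j\to0$ for all $i,j$.

Given signals $s_i\in\mathbf R^q$, their \emph{interval coupling} is the system with outputs $\nu_i$ defined by
\begin{equation}\label{ic}
\begin{aligned}
\alpha_i&=\max_{j\in\mathcal N_i\cup\{i\}}\big[(r_j-r_i)+(s_j-s_i)\big],\\
\beta_i&=\max_{j\in\mathcal N_i\cup\{i\}}\big[(r_j-r_i)-(s_j-s_i)\big],\\
\nu_i&=d_i(\alpha_i-\beta_i),\\
\dot r_i&=d_i(\alpha_i+\beta_i)-\ell r_i,\\
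\dot d_i&=\tau\one^T(\alpha_i+\beta_i)-\varepsilon d_i.
\end{aligned}
\end{equation}
Here $\ell,\tau>0$ and $\varepsilon\ge0$ are constants, $r_i\in\mathbf R^q$ is a vector of radii, and $d_i$ is the adaptive gain. We always take $r_i(0)\ge0$ and $d_i(0)\ge0$. Since $\alpha_i,\beta_i\ge0$, both $r_i$ and $d_i$ remain nonnegative. The vectors $\alpha_i$ and $\beta_i$ measure how far the neighbors' intervals extend above and below $[s_i-r_i,s_i+r_i]$.

The proposed protocol is
\begin{equation}\label{prot}
\dot v_i=Av_i+Bu_i+F\nu_i,\qquad u_i=Kv_i,
\end{equation}
where $\nu_i$ is the interval coupling of $s_i=Cv_i-y_i$ with $\varepsilon=0$. Only differences of the $s_i$ enter \eqref{ic}. Agent $i$ therefore needs $y_i-y_j$ and the $2m$ scalars $Cv_j,r_j$ for each neighbor $j$, but not its own output.

The errors $e_i=v_i-x_i$ satisfy $\dot e_i=Ae_i+F\nu_i$ and $s_i=Ce_i$. For later use, we analyze the more general network
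\begin{equation}\label{net}
\dot e_i=Ae_i+G(\nu_i+g_i)+w_i,\qquad s_i=He_i,
\end{equation}
where $(G,H,\Sigma)$ is admissible and $g_i,w_i$ are locally integrable. Write $\bar g=\sum_i\|g_i\|_1$ and $\bar w=\max_i\|w_i\|$. Denote the endpoints of the intervals by $s_i^\pm=s_i\pm r_i$, and let
\begin{gather*}
R_h=\max_i s^+_{ih}-\min_i s^-_{ih},\qquad R=\sum_{h=1}^qR_h,\\
Y=\max_{i,j}\|Z(e_i-e_j)\|_\Sigma,\\
\sigma_i=\one^T(\alpha_i+\beta_i),\qquad \varrho_i=\one^Tr_i.
\end{gather*}
Then $|s_{ih}-s_{jh}|\le R_h$ and $0\le\varrho_i\le R/2$. Since $e_i=Gs_i+Ze_i$, we also have
\begin{equation}\label{ediff}
\|e_i-e_j\|\le\|G\|R+\|\Sigma^{-1/2}\|Y.
\end{equation}

\begin{theorem}\label{main}
Let Assumption~\ref{rooted} hold. Take $K$ such that $A+BK$ is Hurwitz, $F$ as in Lemma~\ref{triples}, $\tau>0$, and a positive $\ell\ge\ell_0$, with $\ell_0$ computed from $(F,C,S)$. Then every solution of \eqref{agents}--\eqref{prot} exists for all $t\ge0$, consensus is achieved, $u_i\to0$, and each $d_i$ converges.

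Moreover, suppose that all $\|x_i(0)-x_j(0)\|$, $\|v_i(0)\|$, $\|r_i(0)\|$, and $d_i(0)$ are at most $\Delta$. Then, for all $i,j$ and $t\ge0$,
\begin{gather}
d_i(t)\le\sqrt2\,\ell N+b_0,\label{gain}\\
\|x_i-x_j\|+\|v_i\|+\|u_i\|+\|r_i\|\le b_0N^2,\label{peak}
\end{gather}
where $b_0$ depends only on the agent model, the design parameters, and $\Delta$.
\end{theorem}

The proof rests on two lemmas about the function
\begin{equation}\label{U}
U=R-\frac1{4N}\sum_i\varrho_i+\frac1{8\tau N}\sum_i(d_i-2\ell N)^2,
\end{equation}
which satisfies $U\ge\frac78R$. Its negative term counts the stretching of an interval as progress, even while the hull of all the intervals is not shrinking.

\begin{lemma}\label{diss}
Under Assumption~\ref{rooted}, the solutions of \eqref{ic} and \eqref{net} satisfy
\begin{align}
\dot U&\le-\Big(\frac{3\ell}8-\kappa_1\Big)R+\kappa_2Y+\bar g+\kappa_4\bar w\nonumber\\
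&\quad-\frac{\varepsilon}{4\tau N}\sum_id_i(d_i-2\ell N),\label{dU}\\
\dot Y&\le-\mu Y+\kappa_3R+\kappa_4\bar w,\label{dY}
\end{align}
and
\begin{equation}\label{dd}
\frac{d}{dt}(d_i^2-2\tau\varrho_i)=2\tau\ell\varrho_i-2\varepsilon d_i^2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $f_i=HAe_i+g_i+Hw_i$. Since $HG=I$,
\begin{equation}\label{ends}
\begin{aligned}
\dot s_i^+&=2d_i\alpha_i-\ell r_i+f_i,\\
\dot s_i^-&=-2d_i\beta_i+\ell r_i+f_i.
\end{aligned}
\end{equation}
Fix a component $h$ and a time at which the graph has a root $o$ and Lemma~\ref{maxlem} applies. Let $i$ maximize $s^+_{ih}$ and let $j$ minimize $s^-_{jh}$. Then $\alpha_{ih}=\beta_{jh}=0$, so
\begin{align}
\dot R_h&=-\ell(r_{ih}+r_{jh})+f_{ih}-f_{jh},\label{dRh}\\
R_h&=2(r_{ih}+r_{jh})+s^-_{ih}-s^+_{jh}.\label{Rh}
\end{align}

If $k'\in\mathcal N_k$, then $s^+_{k'}-s^+_k\le\alpha_k$ and $s^-_k-s^-_{k'}\le\beta_k$. Sum the first inequality along a simple path from $o$ to $j$, and the second along a simple path from $o$ to $i$. This gives
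\[
s^+_{oh}-s^+_{jh}\le\sum_k\alpha_{kh},\qquad
s^-_{ih}-s^-_{oh}\le\sum_k\beta_{kh}.
\]
Because $s^-_{oh}\le s^+_{oh}$, it follows that
\[
s^-_{ih}-s^+_{jh}\le\sum_k(\alpha_{kh}+\beta_{kh}).
\]
Combining this with \eqref{dRh} and \eqref{Rh}, and summing over $h$, we obtain
\begin{equation}\label{dR}
\dot R\le-\frac\ell2R+\frac\ell2\sum_k\sigma_k+\phi,
\end{equation}
where $\phi=\sum_h\max_{i,j}(f_{ih}-f_{jh})$. The decomposition $HAe_i=HAGs_i+HAZe_i$, with $Ze_i\in\ker H$, gives
\begin{equation}\label{phi}
\phi\le\kappa_1R+\kappa_2Y+\bar g+\kappa_4\bar w.
\end{equation}

Next, $\dot\varrho_i=d_i\sigma_i-\ell\varrho_i$ and $\dot d_i=\tau\sigma_i-\varepsilon d_i$, which prove \eqref{dd}. Differentiate \eqref{U} and use \eqref{dR}. The coefficient of $\sigma_i$ is
\[
\frac\ell2-\frac{d_i}{4N}+\frac{d_i-2\ell N}{4N}=0.
\]
The remaining contribution of the radii is $\frac{\ell}{4N}\sum_i\varrho_i\le\ell R/8$. Together with \eqref{phi}, this proves \eqref{dU}.

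Finally, $\zeta=Z(e_i-e_j)$ lies in $\ker H$. Since $ZG=0$,
\[
\dot\zeta=ZA\zeta+ZAG(s_i-s_j)+Z(w_i-w_j).
\]
By \eqref{adm}, $\zeta^T\Sigma ZA\zeta=\zeta^T\Sigma A\zeta\le-\mu\|\zeta\|_\Sigma^2$. Hence
\[
\frac d{dt}\|\zeta\|_\Sigma\le-\mu\|\zeta\|_\Sigma+\kappa_3R+\kappa_4\bar w
\]
where $\zeta\ne0$. The inequality also holds almost everywhere on the set where $\zeta=0$, because its left side vanishes there. Lemma~\ref{maxlem} now gives \eqref{dY}.
\end{IEEEproof}

\begin{lemma}\label{conv}
In Lemma~\ref{diss}, let $\ell\ge\ell_0$, $\varepsilon=0$, $\bar g=0$, and $\bar w\in L^1$. Put $\bar d=\max_id_i(0)$ and
\begin{align*}
W_0&=R(0)+\gamma Y(0)+(1+\gamma)\kappa_4\int_0^\infty\bar w\,dt,\\
V_0&=W_0+(\bar d^{\,2}+4\ell^2N^2)/(8\tau).
\end{align*}
Then the solution exists for all $t\ge0$, and
\begin{gather}
\frac78R+\gamma Y+\int_0^t\Big(\frac\ell4R+\kappa_2Y\Big)\le V_0,\label{energy}\\
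d_i^2\le2\ell^2N^2+\tfrac32\bar d^{\,2}+4\tau W_0.\label{explicit}
\end{gather}
In addition, $\int_0^\infty\|\nu_i\|_1\,dt\le2V_0$, each $d_i$ converges, and $R,Y\to0$.
\end{lemma}

\begin{IEEEproof}
Let $V=U+\gamma Y$. By \eqref{ell0}, \eqref{dU}, and \eqref{dY},
\[
\dot V\le-\frac\ell4R-\kappa_2Y+(1+\gamma)\kappa_4\bar w.
\]
Since $(d_i(0)-2\ell N)^2\le\bar d^{\,2}+4\ell^2N^2$, integration yields \eqref{energy}. Integrating \eqref{dd} and using $0\le2\varrho_i\le R$ gives
\[
d_i(t)^2-d_i(0)^2\le\tau\Big(R(t)+\ell\int_0^tR\Big)\le4\tau V_0,
\]
which implies \eqref{explicit}. It also gives the bound on $\nu_i$, because $\|\nu_i\|_1\le d_i\sigma_i=\frac1{2\tau}\frac{d}{dt}d_i^2$.

The vector field is locally Lipschitz in the state. On the maximal interval of existence, $d_i$, $r_i$, and $\nu_i$ are bounded, so $e_i$ solves a linear equation with a locally integrable input. The solution therefore exists for all time.

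Each $d_i$ is nondecreasing and bounded. Hence it converges, and $\sigma_i\in L^1$. By \eqref{phi} and \eqref{energy}, also $\phi\in L^1$. Lemma~\ref{comp}, applied to \eqref{dR} and then to \eqref{dY}, shows that $R,Y\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Apply Lemma~\ref{conv} to $e_i=v_i-x_i$ with $\bar w=0$. The quantity $W_0$ is bounded by a multiple of $\Delta$ that does not depend on $N$. Hence \eqref{explicit} gives \eqref{gain}, and $V_0=O(N^2)$. By \eqref{ediff} and \eqref{energy}, $e_i-e_j$ and $r_i$ are $O(N^2)$, and they tend to zero because $R,Y\to0$.

The equation $\dot v_i=(A+BK)v_i+F\nu_i$ is exponentially stable, and its input has $L^1$ norm $O(N^2)$. Thus $v_i$ is $O(N^2)$ and tends to zero. The remaining claims follow from $u_i=Kv_i$ and $x_i-x_j=(v_i-v_j)-(e_i-e_j)$.
\end{IEEEproof}

\begin{remark}
The parameters $K,F,\ell,\tau$ are chosen from the agent model alone, so the protocol is fully distributed. The number $N$ appears only in the analysis. Unlike the Lyapunov functions in \cite{li2015,sod}, the function $V$ contains no Laplacian eigenvector or diagonal scaling. It is common to all rooted graphs on $N$ nodes, which is why the switching can be arbitrary.
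\end{remark}

\section{Lower Bounds on the Coupling Gains}\label{s4}

\subsection{General Coupling Laws}

For a general nonlinear law, we measure the gain by a Lipschitz constant. Let agent $i$ have the state $z_i=(e_i,\vartheta_i)$. Here $e_i\in\mathbf R^n$ is the variable to be synchronized, and $\vartheta_i$ is an auxiliary state of any finite dimension, equipped with any norm. Put $|z_i|=\max\{\|e_i\|,\|\vartheta_i\|\}$. A \emph{coupling law} is a system
\begin{equation}\label{general}
\dot z_i=\Phi_i\big(t,\mathcal N_i,z_i,(z_j)_{j\in\mathcal N_i}\big)
\end{equation}
such that
\begin{equation}\label{free}
\dot e_i=Ae_i\quad\text{whenever }\mathcal N_i=\emptyset.
\end{equation}
The law may use $N$, labels, and a common clock. Condition \eqref{free} holds for static diffusive protocols with $e_i=x_i$. It holds for the observer-type protocols of \cite{li2013} and for \eqref{prot} with $e_i=v_i-x_i$.

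Let $\mathcal D_\Pi$ be the set of states with $\|e_i-e_j\|\le\Pi$ and $\|\vartheta_i\|\le\Pi$ for all $i,j$. The law \emph{has gain $\Gamma$ on $\mathcal D_\Pi$} if, for all $i$, $t$, and $\mathcal N_i$,
\[
|\Phi_i(z)-\Phi_i(z')|\le\Gamma\max_{j\in\mathcal N_i\cup\{i\}}|z_j-z_j'|
\quad\forall z,z'\in\mathcal D_\Pi.
\]

\begin{theorem}\label{lower}
Let $N\ge3$, and let $\xi^*$ be a unit left eigenvector of $A$ whose eigenvalue has real part $a>0$. Put $T=(\ln4)/a$ and $b_1=1+\max_{0\le t\le T}\|\ee^{At}\|$. Fix an initial state with $\max_{i,j}|\xi^*(e_i-e_j)|\ge1$.

Suppose that a coupling law \eqref{general}, \eqref{free} has gain $\Gamma$ on $\mathcal D_\Pi$. Suppose also that its solution exists and stays in $\mathcal D_\Pi$ for all $t\ge0$, under every sequence of rooted graphs switched at multiples of $T$. Then
\begin{equation}\label{lb}
\Gamma>\frac a4\big(N-2-\ln(b_1\Pi)\big).
\end{equation}
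\end{theorem}

The proof combines an indistinguishability argument of the kind used in \cite{fns} with a propagation estimate of Lieb--Robinson type \cite{lr}.

\begin{IEEEproof}
Suppose that \eqref{lb} fails. Consider a switching time at which $D=\max_{i,j}|\xi^*(e_i-e_j)|\ge1$, and measure time from it. Let $i,j$ attain this maximum. Arrange the other nodes in a path
\[
i=k_0\to k_1\to\dots\to k_{N-2}.
\]
Form $\mathcal G'$ by adding the edge $i\to j$, and $\mathcal G''$ by adding $j\to i$ instead. Both graphs are rooted. Let $z'$ and $z''$ be the two continuations on $[0,T]$. By \eqref{free},
\begin{equation}\label{roots}
e_i'(t)-e_j''(t)=\ee^{At}\big(e_i(0)-e_j(0)\big).
\end{equation}

Put $\delta_l=|z'_{k_l}-z''_{k_l}|$. Both solutions lie in $\mathcal D_\Pi$, so \eqref{roots} and $b_1\ge2$ give $\delta_0\le b_1\Pi$. For $l\ge1$, node $k_l$ has the same single neighbor in both graphs. Hence
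\[
\delta_l(t)\le\Gamma\int_0^t\max\{\delta_l,\delta_{l-1}\}.
\]
The function $\psi=\max_{l\ge0}\ee^l\delta_l$ therefore satisfies $\psi(t)\le b_1\Pi+\ee\Gamma\int_0^t\psi$. By Gronwall's inequality, $\ee\ln4<4$, and the failure of \eqref{lb},
\[
\delta_{N-2}(T)\le b_1\Pi\exp\big(\ee\Gamma T-(N-2)\big)\le1.
\]

Let $D'$ and $D''$ be the values of $D$ at time $T$ in the two continuations. Comparing each root with the last node of the path, we obtain
\[
4D=|\xi^*(e_i'(T)-e_j''(T))|\le D'+1+D''.
\]
One of the two graphs thus multiplies $D$ by at least $3/2$. Choosing such a graph at every switching time makes $D$ unbounded. This contradicts $D\le\Pi$.
\end{IEEEproof}

\begin{remark}
If $\Pi\le\ee^{N/2}$, then \eqref{lb} gives $\Gamma=\Omega(N)$. The interval coupling attains this order in the same sense. Take $\vartheta_i=(r_i,Nd_i)$. For bounded initial data, Theorem~\ref{main} allows $\Pi=O(N^2)$. On $\mathcal D_\Pi$ we have $|d_i|=O(N)$, while $\alpha_i$ and $\beta_i$ are $O(N^2)$ and have Lipschitz constants $O(1)$. In these coordinates, $d_i(\alpha_i\pm\beta_i)$ and $N\tau\sigma_i$ therefore have Lipschitz constants $O(N)$. Hence $\Gamma=O(N)$, with the adaptation dynamics included.
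\end{remark}

\subsection{Node-Based Diffusive Protocols}

For the rest of this section, take $A=\frac12$ and $B=C=S=P=1$, which satisfy \eqref{lmic} and \eqref{lmib}. Agent $0$ has no neighbors, and
\begin{equation}\label{init}
e_0(0)=0,\qquad e_i(0)=1\quad(i\ne0).
\end{equation}
Node-based protocols lead to the equations
\begin{equation}\label{nodeeq}
\dot e_i=\tfrac12e_i-c_i(t)\sum_{j\in\mathcal N_i}(e_i-e_j),\qquad c_i\ge0.
\end{equation}
For example, consider the protocol of \cite{sod} for a leader without input, with the leader and its observer at rest at the origin. The difference $e_i$ of the two observer states of agent $i$ then obeys \eqref{nodeeq}, where $c_i$ is the gain $d_i+\rho_i$ of that paper. The next result uses a graph of the type studied in \cite{aksoy}.

\begin{proposition}\label{node}
For each $N\ge3$ there is a fixed graph, rooted at $0$, with the following property. For any locally integrable gains $c_i\ge0$, if the solution of \eqref{init}, \eqref{nodeeq} tends to zero, then
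\[
\liminf_{t\to\infty}\frac1t\int_0^tc_{N-1}\ge\frac{(N-2)!}2.
\]
\end{proposition}

\begin{IEEEproof}
Put $L=N-1$. For $k\ge1$, let the neighbors of $k$ be $k-1$ and all $j>k$. Define $\pi_0=0$ and $\pi_k=\pi_{k-1}+(L-k)!$. For $1\le k<L$,
\[
\sum_{j\in\mathcal N_k}(\pi_k-\pi_j)\le(L-k)!-(L-k)(L-k-1)!=0.
\]
For $k=L$ the sum equals $1\le\pi_L/(L-1)!$. Consequently,
\[
\frac{\pi_k}{\pi_L}\exp\Big(\frac t2-\frac1{(L-1)!}\int_0^tc_L\Big)
\]
is a subsolution of \eqref{nodeeq} that starts below $e_k(0)$. The off-diagonal coefficients of \eqref{nodeeq} are nonnegative, so it stays below $e_k(t)$. If $e_L\to0$, the exponent must tend to $-\infty$, which proves the claim.
\end{IEEEproof}

In \cite{sod}, $e_i$ and $\rho_i$ tend to zero and $d_i$ converges. One of the steady-state gains of that protocol is thus at least $(N-2)!/2$ on this graph. No change of the adaptive law can avoid this.

\subsection{Edge-Based Diffusive Protocols}

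One might hope that a separate gain on each edge would strengthen the few edges that matter. The edge-based law of \cite{li2013} is known to converge under switching among connected undirected graphs. Here it reads
\begin{equation}\label{edgeeq}
\begin{aligned}
\dot e_i&=\tfrac12e_i-\sum_{j\in\mathcal N_i}c_{ij}(e_i-e_j),\\
\dot c_{ij}&=(e_i-e_j)^2\quad\text{if }j\in\mathcal N_i,
\end{aligned}
\end{equation}
with $\dot c_{ij}=0$ otherwise and $c_{ij}(0)=1$. On directed graphs, switching can train it to strengthen the wrong edges.

\begin{theorem}\label{edge}
There is an absolute constant $b_2>0$ such that the following holds for all sufficiently large $N$. There are four graphs rooted at $0$ such that, when they are used cyclically for one time unit each, some gain and some disagreement $e_i-e_0$ in \eqref{init}, \eqref{edgeeq} exceed $\exp(b_2\,3^{N/2})$.
\end{theorem}

\begin{IEEEproof}
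Put $Q=10^6$ and write $N=1+M+2L$ with $M\in\{Q^4,Q^4+1\}$ and $L\ge3$. Besides node $0$, there are $M$ \emph{top} nodes and two teams, each numbered $1,\dots,L$. Every team node always has all top nodes as neighbors. Each team cycles through three modes.
\begin{itemize}
\item \emph{Training}, for one time unit: each of its nodes also has the neighbor $0$.
\item \emph{Rest}, for one time unit: its nodes have no additional neighbor.
\item \emph{Duty}, for two time units: its node $k$ also has the neighbor $k-1$, and its node $L$ is the only neighbor of each top node.
\end{itemize}
At time zero one team starts training and the other starts duty. The modes occupy intervals that are closed on the left. Exactly one team is on duty at each time, so every graph is rooted at $0$.

Let $E(t)=\ee^{t/2}$. By comparison, $0\le e_i\le E$, so the solution exists for all time. By symmetry, the top nodes share one value $\bar e$. For node $k$ of either team, let $\delta_k=\bar e-e_k$, and let $J_k$ be the sum of its gains toward the top nodes. Put $\delta_0=\bar e$. Then $J_k(0)=M$, $\dot J_k=M\delta_k^2$, and
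\begin{equation}\label{delta}
\dot{\bar e}=\tfrac12\bar e-\lambda,\qquad
\dot\delta_k=(\tfrac12-J_k)\delta_k-\lambda+\chi_k.
\end{equation}
Here $\lambda=c_{\mathrm{top},L}\delta_L$ refers to the team on duty. The term $\chi_k$ equals $c_{k0}e_k$ in training, $0$ at rest, and $c_{k,k-1}(\delta_{k-1}-\delta_k)$ on duty.

Define $\epsilon_k=2^{-(3^k-1)/2}$, so that $\epsilon_0=1$ and $\epsilon_{k-1}^3=2\epsilon_k$. Let
\[
\theta_k=\max\{E^{1/6}/20,\ \epsilon_kE\}.
\]
These functions increase with time and satisfy
\begin{equation}\label{theta}
\theta_k\le\theta_{k-1},\quad
\int_0^t\theta_k^2\le6\theta_k(t)^2,\quad
\theta_{k-1}^3\le2E^2\theta_k.
\end{equation}
Define $t^*>0$ by $\epsilon_LE(t^*)=1/20$. Let $t_1\le t^*$ be maximal such that, on $[0,t_1)$,
\begin{equation}\label{boot}
|\delta_k|\le\theta_k\quad\text{for every node $k$ on duty}.
\end{equation}
We prove that $t_1=t^*$. All estimates below concern times up to $t_1$.

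i) \emph{The top nodes stay high.} Before $t^*$ we have $\theta_L=E^{1/6}/20$. By \eqref{theta} and \eqref{boot},
\[
|\lambda|\le(1+6\theta_L^2)\theta_L\le E^{1/2}/8.
\]
Hence $\bar e/E\ge1-\frac18\int_0^\infty\ee^{-t/4}dt=\frac12$.

ii) \emph{Training makes $J_k$ large.} Consider a completed training interval $I=[t_0,t_0+1]$, and put $E_0=E(t_0)$. Suppose that $J_k(t_0+1)<QE_0^2$. Since $J_k\ge M\ge Q^4$,
\[
E_0^2>Q^3,\qquad \int_I\delta_k^2\le Q^{-3}E_0^2.
\]
Where $e_k<E_0/4$, step i) gives $\delta_k>E_0/4$. Thus $e_k\ge E_0/4$ on a set $I'\subset I$ of measure $|I'|\ge1/2$. Since $c_{k0}(t)\ge(E_0/4)^2|I'\cap[t_0,t]|$,
\[
\int_Ic_{k0}e_k\ge\Big(\frac{E_0}4\Big)^3\frac{|I'|^2}2\ge\frac{E_0^3}{512}.
\]
On the other hand, integrating $\dot e_k=\frac12e_k+J_k\delta_k-c_{k0}e_k$ and using the Cauchy--Schwarz inequality gives
\[
\int_Ic_{k0}e_k\le2E_0+Q^{-1/2}E_0^3<\frac{E_0^3}{512}.
\]
This contradiction shows that $J_k(t_0+1)\ge QE_0^2$.

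At any time $t$, either a completed training interval began after $t-5$, or $t\le3$ and $J_k\ge M$. In both cases $J_k\ge Q\ee^{-5}E^2$. Therefore
\begin{equation}\label{J}
J_k-\tfrac12\ge6000E^2.
\end{equation}

iii) \emph{The team on duty stays near the top.} By \eqref{delta} and \eqref{J}, a rest interval that begins at $t_0$ ends with
\[
|\delta_k|\le E(t_0)\ee^{-6000E(t_0)^2}+\frac1{48000}<\frac1{40}.
\]
Also $\delta_k(0)=0$. Every duty interval thus begins with $|\delta_k|<\theta_k/2$.

For $k\ge2$, the gain $c_{k,k-1}$ changes only on duty, so \eqref{theta} and \eqref{boot} give $c_{k,k-1}\le1+24\theta_{k-1}^2$. The same bound holds for $k=1$, because $c_{10}\le E^2=\theta_0^2$. Note also that $|\delta_0|\le\theta_0$. Using $\theta_{k-1}\le1+\theta_{k-1}^3$ and $\theta_k\ge1/20$, we find that on duty
\begin{align*}
|\lambda|+c_{k,k-1}|\delta_{k-1}|&\le E^{1/2}/8+1+25\theta_{k-1}^3\\
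&\le90E^2\theta_k.
\end{align*}
It follows from \eqref{delta} and \eqref{J} that
\[
\frac d{dt}|\delta_k|\le-6000E^2|\delta_k|+90E^2\theta_k.
\]
Since $\theta_k$ increases, $|\delta_k|\le\theta_k/2$ on duty up to and including time $t_1$. If $t_1<t^*$, continuity would extend \eqref{boot} beyond $t_1$. Hence $t_1=t^*$.

At $t^*$ we have $E=2^{(3^L-1)/2}/20$ and $\bar e-e_0\ge E/2$. By \eqref{J}, some gain is at least $6000E^2/M$. Since $L=N/2-O(1)$, the theorem follows.
\end{IEEEproof}

\begin{remark}
The constant $M$ is enormous and has not been optimized, so Theorem~\ref{edge} is an asymptotic statement. The copies serve only to keep all parameters equal to one. With a single top node, and with the team nodes' gains toward it given adaptation rate and initial value $M$, the same equations hold for $N=2L+2$.
\end{remark}

\section{Adaptive Output Feedback Protocols for a Leader with Bounded Input}\label{s5}

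\begin{assumption}\label{leader}
Agent $0$ has no neighbors. Its input is measurable and satisfies $\|u_0\|_1\le\omega$ for some unknown $\omega$.
\end{assumption}

Following the sequential idea of \cite{sod}, we let one layer produce estimates and a second layer act on them. The leader runs
\[
\dot v_0=Av_0+Bu_0+w_0,\qquad w_0\in L^1.
\]
One may take $w_0=0$, or the correction term of a stable Luenberger observer if the leader measures $y_0$. The followers run
\begin{equation}\label{prot2}
\dot v_i=Av_i+Bu_i+F\nu_i,\qquad u_i=\hat\nu_i.
\end{equation}
Here $\nu_i$ is designed as in Theorem~\ref{main}. The signal $\hat\nu_i$ is the interval coupling of $\hat s_i=\hat Hv_i$, with states $\hat r_i,\hat d_i$ and parameters $\hat\ell$, $\hat\tau$, and $\hat\varepsilon=\hat\ell/4$. The leakage $\hat\varepsilon$ is a $\sigma$-modification, as in \cite{sod}. Each agent now broadcasts $2(m+p)$ scalars.

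\begin{theorem}\label{track}
Let Assumptions~\ref{rooted} and \ref{leader} hold. Take $\hat\tau>0$ and a positive $\hat\ell\ge\ell_0$, with $\ell_0$ computed from $(B,\hat H,P^{-1})$. Under \eqref{prot2}, solutions exist for all time, and the gains and tracking errors are bounded. The gains $d_i$ satisfy \eqref{explicit}, and
\begin{align*}
\limsup_{t\to\infty}\|x_i-x_0\|&\le b_3\Big(\frac{\hat\ell^2N^2}{\hat\tau}+\frac{7\omega}{\hat\ell}\Big),\\
\limsup_{t\to\infty}\hat d_i^{\,2}&\le2\hat\ell^2N^2+\frac{14\hat\tau\omega}{\hat\ell},
\end{align*}
where $b_3$ depends only on $A$, $B$, and $P$.
\end{theorem}

\begin{IEEEproof}
The inputs cancel in the dynamics of $v_i-x_i$, so Lemma~\ref{conv} applies to the first layer. It gives \eqref{explicit}, $\nu_i\in L^1$, and $(v_i-v_0)-(x_i-x_0)\to0$.

The second layer is \eqref{net} with $e_i=v_i$ and the triple $(B,\hat H,P^{-1})$. Its disturbances are $g_0=u_0$ and $w_0$ for the leader, and $g_i=0$ and $w_i=F\nu_i$ for the followers. Thus $\bar g\le\omega$ and $\bar w\in L^1$. From now on all symbols refer to this layer, and we omit the hats.

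Use $2d_i(d_i-2\ell N)\ge(d_i-2\ell N)^2-4\ell^2N^2$ and $\ell/8\ge\kappa_1+\gamma\kappa_3$ in \eqref{dU}. This gives
\begin{equation}\label{dU2}
\dot U\le-\frac\ell4U-\gamma\kappa_3R+\kappa_2Y+\frac{\ell^3N^2}{8\tau}+\omega+\kappa_4\bar w.
\end{equation}
By \eqref{dY} and \eqref{dU2}, the derivative of $U+\gamma Y$ is at most $-\frac\ell4U-\kappa_2Y$ plus a constant and an integrable function. Hence $U$ and $Y$ are bounded. Global existence follows as in Lemma~\ref{conv}, and the gains and tracking errors are bounded.

Denote upper limits as $t\to\infty$ by a star. Lemma~\ref{comp} gives $Y^*\le\kappa_3R^*/\mu$ and
\[
\frac78R^*\le U^*\le\frac{\ell^2N^2}{2\tau}+\frac{4\omega}\ell+\frac{4\kappa_2\kappa_3}{\ell\mu}R^*.
\]
The last coefficient is at most $1/4$ by \eqref{ell0}. Therefore $R^*\le\ell^2N^2/\tau+7\omega/\ell$. The tracking bound follows from \eqref{ediff}, with $b_3=\|B\|+\|P^{1/2}\|\kappa_3/\mu$.

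Finally, \eqref{dd} shows that $X_i=d_i^2-2\tau\varrho_i$ satisfies
\[
\dot X_i=-\frac\ell2X_i+\tau\ell\varrho_i\le-\frac\ell2(X_i-\tau R).
\]
Thus $X_i^*\le\tau R^*$, and $(d_i^2)^*\le2\tau R^*$.
\end{IEEEproof}

\begin{remark}
Compared with the continuous protocol of \cite{sod}, the protocol \eqref{prot2} needs neither $\omega$ nor the followers' own outputs, and it allows arbitrary switching. For given $N$ and $\omega$, the residual error can be made arbitrarily small by increasing first $\hat\ell$ and then $\hat\tau$. We do not claim exact tracking, which \cite{sod} obtains with a discontinuous protocol and a known $\omega$.
\end{remark}

\section{Examples}\label{s6}

The numbers below are bounds that follow from the preceding results. They are not simulation data.

\emph{Example 1}: For the first-order agent of Section~\ref{s4}, we have $Z=0$, $\kappa_1=\frac12$, and $\kappa_3=0$, so we may take $\ell=4$. Use \eqref{init} with $r_i(0)=0$ and $d_i(0)=\tau=1$. Then \eqref{explicit} gives $d_i^2\le32N^2+5.5$ under every switching signal that satisfies Assumption~\ref{rooted}. The table compares this with the gain that every node-based diffusive protocol needs on the graph of Proposition~\ref{node}.

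\begin{center}
\begin{tabular}{ccc}
\hline
$N$ & Node-based, at least & Protocol \eqref{prot}, at most\\
\hline
$10$ & $20160$ & $57$\\
$20$ & $3.2\times10^{15}$ & $114$\\
$50$ & $6.2\times10^{60}$ & $283$\\
\hline
\end{tabular}
\end{center}

\emph{Example 2}: For double integrators with position outputs, take
\[
S=\begin{bmatrix}3/2&-1\\-1&1\end{bmatrix},\quad
F=\begin{bmatrix}1\\1\end{bmatrix},\quad
K=-\begin{bmatrix}1&2\end{bmatrix}.
\]
Then \eqref{lmic} holds, and $\mu=\kappa_1=\kappa_2=\kappa_3=1$. With $\ell=24$, the protocol achieves consensus from relative positions under Assumption~\ref{rooted}. Each agent broadcasts two scalars, and $d_i\le34N+b_0$.

\section{Conclusion}\label{s7}

On directed graphs, the finite gains of diffusive adaptive protocols can be factorial or doubly exponential in the number of agents, even for an unstable first-order agent. Interval coupling reduces this growth to linear order for all stabilizable and detectable agents, under arbitrary switching among rooted graphs. For exponentially unstable agents, this order is optimal among the coupling laws of Theorem~\ref{lower} with transients at most $\ee^{N/2}$.

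The protocol needs the relative output of each neighbor separately, and a spanning tree at almost every time. We do not know how far these requirements can be relaxed while keeping polynomial gains. We also do not know the smallest transient that a fully distributed protocol with gains $O(N)$ can guarantee.

\begin{thebibliography}{99}

\bibitem{olfati} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.

\bibitem{li2010} Z. Li, Z. Duan, G. Chen, and L. Huang, ``Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 57, no. 1, 2010.

\bibitem{delellis} P. DeLellis, M. di Bernardo, and F. Garofalo, ``Novel decentralized adaptive strategies for the synchronization of complex networks,'' \emph{Automatica}, vol. 45, no. 5, 2009.

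\bibitem{li2013} Z. Li, W. Ren, X. Liu, and L. Xie, ``Distributed consensus of linear multi-agent systems with adaptive dynamic protocols,'' \emph{Automatica}, vol. 49, no. 7, 2013; arXiv:1109.3838.

\bibitem{li2015} Z. Li, G. Wen, Z. Duan, and W. Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 4, 2015; arXiv:1312.7377.

\bibitem{sod} Y. Lv, Z. Li, Z. Duan, and J. Chen, ``Fully distributed adaptive output feedback protocols for linear multi-agent systems with directed graphs: A sequential observer design approach,'' arXiv:1511.01297, 2015.

\bibitem{lv2018} Y. Lv, Z. Li, and Z. Duan, ``Distributed adaptive consensus protocols for linear multi-agent systems over directed graphs with relative output information,'' \emph{IET Control Theory Appl.}, vol. 12, no. 5, pp. 613--620, 2018.

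\bibitem{lv2020} Y. Lv, G. Wen, T. Huang, and Z. Duan, ``Adaptive attack-free protocol for consensus tracking with pure relative output information,'' \emph{Automatica}, vol. 117, 2020.

\bibitem{lv2022} Y. Lv and Z. Li, ``Is fully distributed adaptive protocol applicable to graphs containing a directed spanning tree?'' \emph{Sci. China Inf. Sci.}, vol. 65, no. 8, art. 189203, 2022.

\bibitem{yue} D. Yue, S. Baldi, J. Cao, Q. Li, and B. De Schutter, ``A directed spanning tree adaptive control framework for time-varying formations,'' arXiv:2005.01349, 2020.

\bibitem{stoorvogel} A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.

\bibitem{chen} Y. Chen, T. Liu, and J. Huang, ``Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems,'' arXiv:2602.07975, 2026.

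\bibitem{xu} H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, and G. Wen, ``A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies,'' arXiv:2604.23203, 2026.

\bibitem{aksoy} S. Aksoy, F. Chung, and X. Peng, ``Extreme values of the stationary distribution of random walks on directed graphs,'' \emph{Adv. Appl. Math.}, vol. 81, 2016.

\bibitem{cfn} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Fast, robust, quantizable approximate consensus,'' in \emph{Proc. ICALP}, 2016.

\bibitem{fns} M. F\"ugger, T. Nowak, and M. Schwarz, ``Tight bounds for asymptotic and approximate consensus,'' \emph{J. ACM}, vol. 68, no. 6, 2021.

\bibitem{lr} E. H. Lieb and D. W. Robinson, ``The finite group velocity of quantum spin systems,'' \emph{Commun. Math. Phys.}, vol. 28, 1972.

\end{thebibliography}

\end{document}
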